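\documentclass[sigconf, nonacm]{acmart}
\usepackage{amsmath}

\begin{document}

\title{Efficiency from Double Robustness: A Short Proof for the Doubly Robust Generalized U}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The doubly robust generalized U (DRGU) estimator of Wei et al.\ measures a pairwise treatment effect in an A/B test. Their main theorem asserts consistency, asymptotic normality, double robustness and semi-parametric efficiency. In this paper, we (i) give a short, self-contained proof of all four conclusions, in which efficiency follows from applying double robustness twice; and (ii) make the conditions of the theorem explicit. The proof does not calculate the efficient influence function, project onto an augmentation space, or differentiate a nuisance function along a submodel. Two exact examples show that the theorem is false under its most literal reading, and we give small changes to the estimating equation that remove both failures.
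\end{abstract}

\maketitle
\sloppy

\section{Introduction}
\label{sec:intro}

Comparing two groups through all pairs of their members is an old way of coping with heavy tails \cite{mann1947,hoeffding1948}. Combined with augmented inverse probability weighting \cite{robins1994}, it also adjusts for covariates. Wei, Nguyen, Zelditch and Chen \cite{wei2025} brought this combination to business A/B tests as the DRGU estimator, fitted by U-statistics-based generalized estimating equations (UGEE). Their main result is Theorem~2 of \cite{wei2025} (Theorem~3 in an earlier arXiv version).

Most of their proof concerns efficiency, in three stages: (i) the efficient influence function (EIF) is \textit{constructed} by inverse weighting a full-data influence function and projecting; (ii) the H\'ajek projection of the DRGU kernel is \textit{calculated} and matched with it; (iii) the \textit{block structure} of the sandwich covariance is examined, to show that fitting the nuisance models costs nothing.

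All three stages can be dropped. Give the kernel the propensity score of a perturbed law and the outcome regression of the original law. By double robustness, this one kernel is unbiased under both laws. Subtracting the two expectations shows that the H\'ajek projection is the EIF. Double robustness also gives the one row of the Jacobian that matters. The contributions are:\\
1) A \textbf{short proof} of the theorem, contained entirely in Appendix~\ref{apx:main}. It uses no result from \cite{wei2025}, and includes existence and consistency of the root.\\
2) \textbf{Explicit conditions}. We read the theorem as the text and proof of \cite{wei2025} use it: the effect equation gives all pairs the same weight, and a model is correct when its fit converges to the truth. We show by example that the theorem fails if either convention is dropped, and we repair the equation.

Section~\ref{sec:intro} continues with earlier work and notation. Section~\ref{sec:kernel} treats the kernel, and section~\ref{sec:ugee} states the theorem. Section~\ref{sec:examples} gives the examples, and sections~\ref{sec:disc} and~\ref{sec:concl} discuss and conclude. Proofs are in the Appendix.

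\subsection{Related Works}

Inverse probability weighting was applied to the Mann--Whitney statistic by Wu et al.\ \cite{wu2014}. For general contrasts, the EIF and locally efficient doubly robust estimators are due to Mao \cite{mao2018}; see Zhang et al.\ \cite{zhang2019} for pairwise outcome models. Chen et al.\ \cite{chen2024} fitted the Mann--Whitney case by UGEE \cite{kowalski2008}, with the same sandwich formula as \cite{wei2025}. Recent extensions cover principal strata \cite{chenli2024} and transported effects \cite{mao2026}. Both first derive the EIF as a separate result, and then build a U statistic to match it. Our Lemma~\ref{lem:dr} is the usual double robustness calculation, found in \cite{chen2024,wei2025} and, as a bias identity, in \cite{mao2026}.

The principle behind our argument is also known. Double robustness implies Neyman orthogonality \cite{chernozhukov2022}, and orthogonal moments yield influence functions \cite{newey1994,chen2026}. Another standard route bounds the remainder of a von Mises expansion \cite{kennedy2022}. Lemma~\ref{lem:eif} is an exact instance of this principle for a pairwise kernel, with no remainder to bound and no smoothness of the nuisance functions to verify. The estimating equation is handled by classical means: Hoeffding's projection \cite{hoeffding1948}, uniform convergence \cite{vdv1998}, and a contraction \cite{jacod2017}. Appendix~\ref{apx:regular} uses the inequality of Chapman and Robbins \cite{chapman1951}.

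\subsection{Problem Setup and Preliminaries}

Subjects are i.i.d., with potential outcomes $y_i(1),y_i(0)$, treatment $z_i\in\{0,1\}$ and covariates $w_i$. We assume $(y_i(1),y_i(0))\perp z_i\mid w_i$. We observe $O_i=(y_i,z_i,w_i)$ with law $P$, where $y_i=y_i(z_i)$. For a measurable contrast $\varphi$, write $\varphi_{ij}=\varphi(y_i-y_j)$.

\textbf{\textit{Treatment Effect}}: For a law $Q$ of $O_i$, let $E_Q$ be expectation over independent draws from $Q$, with $E=E_P$. Define
\begin{align*}
\pi_Q(w)&=Q(z=1\mid w),\\
g_Q(w_1,w_2)&=E_Q(\varphi_{12}\mid w_1,w_2,z_1=1,z_2=0),\\
\delta(Q)&=E_Q\,g_Q(w_1,w_2).
\end{align*}
The model $\mathcal P$ contains all $Q$ such that $0<\pi_Q<1$ and $\delta(Q)$ is finite with $|\varphi|$ in place of $\varphi$. We assume $P\in\mathcal P$. The target is $\delta(P)=E\varphi(y_1(1)-y_2(0))$. It compares two different subjects, as do the kernel and proofs of \cite{wei2025}. The same-subject quantity written in their definition is not identified in general.

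\textbf{\textit{Efficiency Bound}}: A \textit{score} is a bounded function $s(O)$ with $Es=0$. For small $|t|$, the law
\[
dP_t=(1+ts)\,dP
\]
lies in $\mathcal P$, since all conditional laws change by factors close to one. This submodel has Fisher information $Es^2$ at $t=0$, and scores are dense in $L^2_0(P)$, the centered square-integrable functions. A function $\psi\in L^2_0(P)$ is the EIF if $\frac{d}{dt}\delta(P_t)|_{t=0}=E(\psi s)$ for every score. The semi-parametric bound is then the supremum of the Cram\'er--Rao bounds,
\begin{equation}
\sigma^2=\sup_{s\ne0}\frac{\{E(\psi s)\}^2}{Es^2}=E\psi^2. \label{eq:bound}
\end{equation}
These are the standard definitions \cite[\S25.3]{vdv1998}.

\section{The Doubly Robust Kernel}
\label{sec:kernel}

\subsection{Robustness}

Take working functions $\pi_i=\pi(w_i)\in(0,1)$ and $g_{ij}=g(w_i,w_j)$. The DRGU kernel is $h^{DR}_{ij}(\pi,g)=(k_{ij}+k_{ji})/2$, where
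\[
k_{ij}=\frac{z_i(1-z_j)}{\pi_i(1-\pi_j)}(\varphi_{ij}-g_{ij})+g_{ij}.
\]

\begin{lemma}\label{lem:dr}
Let $Q\in\mathcal P$, and let $h^{DR}_{12}(\pi,g)$ be integrable under $Q$. If $\pi=\pi_Q$ or $g=g_Q$, then $E_Qh^{DR}_{12}(\pi,g)=\delta(Q)$.
\end{lemma}

\subsection{Efficiency}

Define the H\'ajek projection of the kernel at the truth,
\[
\psi(O_1)=2E\{h^{DR}_{12}(\pi_P,g_P)\mid O_1\}-2\delta(P).
\]

\begin{lemma}\label{lem:eif}
For every score, $\frac{d}{dt}\delta(P_t)|_{t=0}=E(\psi s)$. Hence $\psi$ is the EIF whenever $E\psi^2<\infty$.
\end{lemma}

The lemmas are proved in Appendix~\ref{apx:dr} and~\ref{apx:eif}.

\section{DRGU with Estimating Equation}
\label{sec:ugee}

\subsection{Main Theorem}

Now let $\pi_i=\pi(w_i;\beta)$, $g_{ij}=g(w_i,w_j;\gamma)$ and $\theta=(\delta,\beta,\gamma)$. The UGEE of \cite{wei2025} is
\[
\bar U_n(\theta)=\binom n2^{-1}\sum_{i<j}U_{ij}(\theta)=0,\qquad U_{ij}=G_{ij}(\mathbf h_{ij}-\mathbf f_{ij}),
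\]
where the entries of $\mathbf h_{ij}$ and $\mathbf f_{ij}$ are
\begin{align*}
h_{ij1}&=h^{DR}_{ij},\qquad f_{ij1}=\delta,\\
h_{ij2}&=z_i+z_j,\qquad f_{ij2}=\pi_i+\pi_j,\\
h_{ij3}&=z_i(1-z_j)\varphi_{ij}+z_j(1-z_i)\varphi_{ji},\\
f_{ij3}&=\pi_i(1-\pi_j)g_{ij}+\pi_j(1-\pi_i)g_{ji}.
\end{align*}
Here $G_{ij}=D_{ij}^TV_{ij}^{-1}$, $D_{ij}=\partial\mathbf f_{ij}$, and $\partial$ is the derivative in $\theta$. The working variances in $V_{ij}=\mathrm{diag}(v_{ij1},v_{ij2},v_{ij3})$ are positive functions of $(w_i,w_j,\theta)$, symmetric in $i,j$. Put $M_{ij}=\partial(\mathbf f_{ij}-\mathbf h_{ij})$ and $m(\theta)=EU_{12}(\theta)$.

The regularity conditions are left unspecified in \cite{wei2025}. We use the following.
\begin{itemize}
\item[(C1)] $\Theta$ is compact and convex, and $m$ has exactly one zero $\theta^*=(\delta^*,\beta^*,\gamma^*)$ in $\Theta$, which is an interior point.
\item[(C2)] $G_{12},\mathbf h_{12},\mathbf f_{12}$ are continuously differentiable on $\Theta$, and $E\sup_\Theta\|\partial U_{12}\|<\infty$. At $\theta^*$, both $\|U_{12}\|^2$ and $\|G_{12}M_{12}\|$ are integrable.
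\item[(C3)] $A=-E\,\partial U_{12}(\theta^*)$ is invertible.
\item[(C4)] $v_{ij1}=v_1$ is a constant.
\end{itemize}
A small ball around any zero satisfying (C2) and (C3) satisfies (C1), so global identification is optional. Under (C4), the first coordinate of a root is the plain average of $h^{DR}_{ij}$ at the fitted models, which is the DRGU statistic of \cite{wei2025}. Their proof also treats this weight as constant.

We call the propensity model \textit{correct} if $\pi(\cdot\,;\beta^*)=\pi_P$, and the outcome model \textit{correct} if $g(\cdot,\cdot\,;\gamma^*)=g_P$. This says that the fitted function is consistent, which is how \cite{wei2025} explain double robustness before stating their theorem. Under (C4), if both models contain the truth and the true parameter lies in $\Theta$, then it is a zero of $m$, so both are correct.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3). At $\theta^*$, let $u_i=E(U_{ij}\mid O_i)$, $\Sigma=\mathrm{Var}(u_i)$ and $B=E(G_{12}M_{12})$.

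(a) With probability tending to one, $\bar U_n$ has exactly one root in $\Theta$. This root, and any $\hat\theta\in\Theta$ with $\bar U_n(\hat\theta)=o_p(n^{-1/2})$, satisfies $\hat\theta\to_p\theta^*$ and
\[
\sqrt n(\hat\theta-\theta^*)\to_d N(0,\,4A^{-1}\Sigma A^{-T}).
\]

(b) If (C4) holds and at least one model is correct, then $\hat\delta\to_p\delta(P)$.

(c) If (C4) holds and both models are correct, then the covariance in (a) is $4B^{-1}\Sigma B^{-T}$, and
\[
\sqrt n\{\hat\delta-\delta(P)\}=n^{-1/2}\sum_i\psi(O_i)+o_p(1).
\]
Thus $\hat\delta$ attains the \textbf{semi-parametric efficiency bound} $\sigma^2$.
\end{theorem}

The proof is in Appendix~\ref{apx:ugee}. The derivation of the sandwich in \cite{wei2025} assumes centered residuals, which is the setting of (c). Part (a) also covers misspecified models. We use ordinary inverses where they write generalized ones, because some rank condition is needed. For example, if $\pi$ is constant and $g_{ij}=\gamma_0+\gamma_1w_i+\gamma_2w_j$, then $f_{ij3}$ cannot separate $\gamma_1$ from $\gamma_2$.

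\subsection{Regular Estimators and Estimated Weights}

Call an estimator $T_n$ \textit{regular} with limit $L$ if, for every score $s$, $\sqrt n\{T_n-\delta(P_{1/\sqrt n})\}\to_d L$ under sampling from $P_{1/\sqrt n}$. The usual meaning of the bound can be verified directly (Appendix~\ref{apx:regular}).

\begin{corollary}\label{cor:regular}
In the setting of Theorem~\ref{thm:main}(c), $\hat\delta$ is regular, and every regular estimator has $\mathrm{Var}(L)\ge\sigma^2$. The bound is unchanged if $\pi_P$ is known.
\end{corollary}

The proof in \cite{wei2025} also allows an estimated parameter in the weights. The same holds here (Appendix~\ref{apx:weights}).

\begin{corollary}\label{cor:weights}
Let $v_{ij2},v_{ij3}$ depend on a further parameter $\alpha$, with $\hat\alpha-\alpha^*=O_p(n^{-1/2})$. Assume (C1)--(C4) at $\alpha^*$, with the differentiability and envelope in (C2) holding jointly in $(\theta,\alpha)$ for $\alpha$ near $\alpha^*$. Then any $\hat\theta\in\Theta$ with $\bar U_n(\hat\theta,\hat\alpha)=o_p(n^{-1/2})$ converges to $\theta^*$ in probability and satisfies (b) and (c).
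\end{corollary}

\section{Examples and Repairs}
\label{sec:examples}

A more literal reading of \cite{wei2025} takes $v_{ij1}=\mathrm{Var}(h_{ij1}\mid w_i,w_j)$, and calls a model correct as soon as it contains the truth. Each choice makes the theorem false.

\begin{proposition}\label{prop:examples}
Let $w\sim\mathrm{Bernoulli}(1/2)$, $\pi_P(w)=1/4+w/2$, $y(0)=0$ and $y(1)=w+(1+w)\epsilon$, with $\epsilon$ an independent fair sign. Let $\varphi$ be the identity, so that $\delta(P)=1/2$. Let $v_{ij2},v_{ij3}$ be the true conditional variances. In each case below, (C1)--(C3) hold on a suitable ball.

(i) Take $\pi_i=\beta_0+\beta_1w_i$ and $g_{ij}=\gamma_0+\gamma_1w_i+\gamma_2w_j$, and let $v_{ij1}$ be the conditional variance of $h^{DR}_{ij}(\pi_P,g_P)$. Both models are correct, but $\hat\delta\to_p37/113$.

(ii) Take $\pi_i=\beta$, $g_{ij}=\gamma_0+\gamma_1w_i+\gamma_2w_iw_j$ and $v_{ij1}=1$. The outcome model contains $g_P$, but $\hat\delta\to_p3/32$.
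\end{proposition}

The calculations are in Appendix~\ref{apx:examples}. In (i), the residual $h_{ij1}-\delta$ is centered overall but not given the covariates, so covariate weights change the target. The repair is (C4). In (ii), the wrong propensity enters $f_{ij3}$ and biases $\hat\gamma$. The repair is to use
\begin{equation}
f_{ij3}=z_i(1-z_j)g_{ij}+z_j(1-z_i)g_{ji}. \label{eq:repair}
\end{equation}

\begin{corollary}\label{cor:repair}
Theorem~\ref{thm:main} also holds with \eqref{eq:repair}. Suppose that $v_{ij2}$ depends on $\theta$ only through $\beta$, and $v_{ij3}$ only through $\gamma$. Then the population equations for $\beta$ and $\gamma$ separate. If each has only one zero, then $\hat\delta\to_p\delta(P)$ under (C1)--(C4) whenever either model contains the truth.
\end{corollary}

\section{Discussion}
\label{sec:disc}

\subsection{Comparison of the Proofs}

We compare Appendix~\ref{apx:main} with Appendix D of \cite{wei2025}.

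1) Their EIF argument follows the recipe of \cite{tsiatis2006}. It finds a full-data influence function, weights it, characterizes the augmentation space, and computes a projection. A term-by-term calculation then matches the result to the kernel. Equation~\eqref{eq:key} replaces all of this, and no formula for $\psi$ is ever needed.

2) Their last step argues that $B$ and $\Sigma$ are both block diagonal. We use only the first row of $A$, which Lemma~\ref{lem:dr} supplies. Nothing is needed about $\Sigma$.

3) Compared with a pathwise calculation or a von Mises expansion, we never examine $g_{P_t}$. The only fact used about the perturbed nuisance functions is that the propensity ratios tend to one.

\subsection{Scope}

The contrast need not be monotone or bounded. The proof of part (a) uses only (C1)--(C3) and symmetry of the kernel, so it applies unchanged to the longitudinal UGEE of \cite{wei2025}, with $A$ in the sandwich. As in \cite{wei2025}, efficiency refers to a model that leaves the outcome law unrestricted.

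\section{Conclusion}
\label{sec:concl}

One conditional expectation gives the robustness of DRGU, its efficient influence function, and its insensitivity to the fitted nuisance parameters. The rest of the theorem is a standard linearization. In practice, the effect equation should be left unweighted, and \eqref{eq:repair} should be used when the propensity model is in doubt.

\begin{thebibliography}{99}

\bibitem{chapman1951} D. G. Chapman and H. Robbins. 1951. Minimum variance estimation without regularity assumptions. \textit{Ann. Math. Statist.} 22, 581--586.

\bibitem{chen2024} R. Chen, T. Lin, L. Liu, et al. 2024. A doubly robust estimator for the Mann Whitney Wilcoxon rank sum test when applied for causal inference in observational studies. arXiv:2403.06783.

\bibitem{chenli2024} X. Chen and F. Li. 2024. Principal stratification with U-statistics under principal ignorability. arXiv:2403.08927.

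\bibitem{chen2026} Y. Chen, E. H. Kennedy, and S. Balakrishnan. 2026. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

\bibitem{chernozhukov2022} V. Chernozhukov, J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins. 2022. Locally robust semiparametric estimation. \textit{Econometrica} 90, 1501--1535.

\bibitem{hahn1998} J. Hahn. 1998. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica} 66, 315--331.

\bibitem{hoeffding1948} W. Hoeffding. 1948. A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.} 19, 293--325.

\bibitem{jacod2017} J. Jacod and M. S{\o}rensen. 2017. A review of asymptotic theory of estimating functions. arXiv:1711.10900.

\bibitem{kennedy2022} E. H. Kennedy. 2022. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

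\bibitem{kowalski2008} J. Kowalski and X. M. Tu. 2008. \textit{Modern Applied U-Statistics}. Wiley.

\bibitem{mann1947} H. B. Mann and D. R. Whitney. 1947. On a test of whether one of two random variables is stochastically larger than the other. \textit{Ann. Math. Statist.} 18, 50--60.

\bibitem{mao2018} L. Mao. 2018. On causal estimation using U-statistics. \textit{Biometrika} 105, 215--220.

\bibitem{mao2026} L. Mao. 2026. Transportability and efficient estimation of target pairwise treatment effects. arXiv:2612.19622.

\bibitem{newey1994} W. K. Newey. 1994. The asymptotic variance of semiparametric estimators. \textit{Econometrica} 62, 1349--1382.

\bibitem{robins1994} J. M. Robins, A. Rotnitzky, and L. P. Zhao. 1994. Estimation of regression coefficients when some regressors are not always observed. \textit{J. Amer. Statist. Assoc.} 89, 846--866.

\bibitem{tsiatis2006} A. A. Tsiatis. 2006. \textit{Semiparametric Theory and Missing Data}. Springer.

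\bibitem{vdv1998} A. W. van der Vaart. 1998. \textit{Asymptotic Statistics}. Cambridge University Press.

\bibitem{wei2025} C. Wei, P. Nguyen, B. Zelditch, and J. Chen. 2025. Beyond basic A/B testing: improving statistical efficiency for business growth. arXiv:2505.08128.

\bibitem{wu2014} P. Wu, Y. Han, T. Chen, and X. M. Tu. 2014. Causal inference for Mann--Whitney--Wilcoxon rank sum and other nonparametric statistics. \textit{Stat. Med.} 33, 1261--1271.

\bibitem{zhang2019} Z. Zhang, S. Ma, C. Shen, and C. Liu. 2019. Estimating Mann--Whitney-type causal effects. \textit{Int. Stat. Rev.} 87, 514--530.

\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}
\label{apx:main}

\subsection{Robustness of the Kernel}
\label{apx:dr}

Conditioning on the covariates gives
\begin{equation}
E_Q(k_{12}\mid w_1,w_2)=r_{12}\{g_Q(w_1,w_2)-g_{12}\}+g_{12}, \label{eq:cond}
\end{equation}
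where
\[
r_{12}=\frac{\pi_Q(w_1)\{1-\pi_Q(w_2)\}}{\pi_1(1-\pi_2)}.
\]
If $\pi=\pi_Q$ or $g=g_Q$, the right side of \eqref{eq:cond} is $g_Q(w_1,w_2)$. Symmetrizing and taking expectations proves Lemma~\ref{lem:dr}. \qed

\subsection{Efficiency of the Kernel}
\label{apx:eif}

Fix a score $s$, write $s_i=s(O_i)$, and put
\[
H_t=h^{DR}_{12}(\pi_{P_t},\,g_P).
\]
The density $1+ts$ tends to $1$ uniformly, and hence so do $\pi_{P_t}/\pi_P$ and $(1-\pi_{P_t})/(1-\pi_P)$. The two weighted residuals in $H_0$ are integrable because $P\in\mathcal P$. Therefore $H_t$ is integrable under $P$ and $P_t$, and $H_t\to H_0$ in $L^1(P\times P)$.

The kernel $H_t$ has the right propensity for $P_t$ and the right outcome regression for $P$. Applying Lemma~\ref{lem:dr} to each law,
\begin{equation}
\begin{split}
\delta(P_t)-\delta(P)&=E_{P_t}H_t-E_PH_t\\
&=t\,E\{(s_1+s_2+ts_1s_2)H_t\}.
\end{split}\label{eq:key}
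\end{equation}
Divide by $t$ and let $t\to0$. The limit is $E\{(s_1+s_2)H_0\}=E(\psi s)$, by symmetry of $H_0$ and $Es=0$. This proves Lemma~\ref{lem:eif}. \qed

\subsection{Asymptotics of the Estimator}
\label{apx:ugee}

\textbf{\textit{Preliminary}}: We need two classical facts about the average $\bar q_n$ of a symmetric kernel $q_{ij}$ over all pairs.

(U1) If $q_{12}$ is centered and square integrable, and $q_i=E(q_{ij}\mid O_i)$, then $\bar q_n=\frac2n\sum_iq_i+O_p(n^{-1})$. Indeed, the $\binom n2$ terms $q_{ij}-q_i-q_j$ are centered and uncorrelated.

(U2) If $q_{12}(\theta)$ is continuous on a compact set and has an integrable envelope, then $\bar q_n(\theta)\to_pEq_{12}(\theta)$ uniformly. For fixed $\theta$, this follows from (U1) by truncation, since $E\|\bar q_n\|\le E\|q_{12}\|$. By dominated convergence, finitely many balls cover the set, on each of which the oscillation of $q_{12}$ has mean below $\varepsilon$. The pointwise law, applied at the centers and to the oscillations, bounds the uniform error by $2\varepsilon+o_p(1)$.

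\textbf{\textit{Part (a)}}: By (C2), both $U_{12}$ and $\partial U_{12}$ have integrable envelopes on $\Theta$. So $m$ is continuously differentiable with $\partial m=E\,\partial U_{12}$, and (U2) gives $\bar U_n\to_pm$ and $\partial\bar U_n\to_p\partial m$ uniformly.

By (C1), $\|m\|$ is bounded away from zero outside each neighborhood of $\theta^*$. Hence $\bar U_n(\hat\theta)=o_p(1)$ implies $\hat\theta\to_p\theta^*$. Integrating $\partial\bar U_n$ along the segment from $\theta^*$ to $\hat\theta$ then gives
\[
\bar U_n(\hat\theta)=\bar U_n(\theta^*)-\{A+o_p(1)\}(\hat\theta-\theta^*).
\]
When the left side is $o_p(n^{-1/2})$, (C3) and (U1) yield
\begin{equation}
\sqrt n(\hat\theta-\theta^*)=\frac{2}{\sqrt n}\sum_iA^{-1}u_i+o_p(1). \label{eq:linear}
\end{equation}
The central limit theorem gives the normal limit.

For existence, choose a closed ball $N\subset\Theta$ about $\theta^*$, of radius $\rho$, on which $\|I+A^{-1}\partial m\|\le1/4$ in operator norm. With probability tending to one, there is no root outside $N$, and the map $\theta\mapsto\theta+A^{-1}\bar U_n(\theta)$ is $\frac12$-Lipschitz on $N$ and moves $\theta^*$ by at most $\rho/2$. It is then a contraction of $N$ into itself, and its fixed point is the unique root.

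\textbf{\textit{Part (b)}}: Under (C4), the first entry of $U_{ij}$ is $(h^{DR}_{ij}-\delta)/v_1$. By Lemma~\ref{lem:dr}, the first entry of $m$ is
\begin{equation}
m_1(\theta)=\{\delta(P)-\delta\}/v_1 \label{eq:first}
\end{equation}
whenever $\pi(\cdot\,;\beta)=\pi_P$ or $g(\cdot,\cdot\,;\gamma)=g_P$. Since $m_1(\theta^*)=0$, we get $\delta^*=\delta(P)$, and (a) applies.

\textbf{\textit{Part (c)}}: The product rule gives $B-A=E\{(\partial G_{12})(\mathbf h_{12}-\mathbf f_{12})\}$ at $\theta^*$. The first column of $G_{12}$ is constant. The other two columns depend on the data only through $(w_1,w_2)$, and the residuals they multiply are centered given $(w_1,w_2)$. Hence $A=B$.

Moving one coordinate of $\theta^*$ leaves at least one model correct, so \eqref{eq:first} holds along every coordinate line through $\theta^*$. The first row of $A$ is therefore $(1/v_1,0,\dots,0)$, and that of $A^{-1}$ is $(v_1,0,\dots,0)$. The first entry of $2u_i$ is $\psi(O_i)/v_1$, which is square integrable by (C2). So the first row of \eqref{eq:linear} is the claimed expansion, and Lemma~\ref{lem:eif} identifies its variance as the bound. \qed

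\section{Proofs of the Corollaries}

\subsection{Regular Estimators}
\label{apx:regular}

Fix a score $s\neq0$ and a real $t\ne0$, and put $c=E(\psi s)$. The likelihood ratio of a sample from $P_{t/\sqrt n}$ is $\Lambda_n=\prod_i(1+ts_i/\sqrt n)$. It satisfies
\[
E\Lambda_n=1,\qquad E\Lambda_n^2=(1+t^2Es^2/n)^n\le e^{t^2Es^2}.
\]

Let $T_n$ be regular with $\mathrm{Var}(L)<\infty$, and put $X_n=\sqrt n\{T_n-\delta(P)\}$. Then $X_n\to_dL$ under $P$. By Lemma~\ref{lem:eif}, $X_n\to_dL+tc$ under $P_{t/\sqrt n}$. Let $\tau$ clip its argument to $[-K,K]$. Apply Cauchy--Schwarz to $\mathrm{Cov}(\tau(X_n),\Lambda_n)$ and let $n\to\infty$:
\[
\{E\tau(L+tc)-E\tau(L)\}^2\le\mathrm{Var}(\tau(L))\,(e^{t^2Es^2}-1).
\]
Clipping does not increase variance, and the left side tends to $t^2c^2$ as $K\to\infty$. Dividing by $t^2$ and letting $t\to0$ gives $c^2\le\mathrm{Var}(L)Es^2$. By \eqref{eq:bound}, $\mathrm{Var}(L)\ge\sigma^2$.

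To see that $\hat\delta$ is regular, take $t=1$. Since $E\Lambda_n^2$ is bounded, Cauchy--Schwarz shows that the remainder in Theorem~\ref{thm:main}(c) is still $o_p(1)$ under $P_{1/\sqrt n}$. Under this law, $\psi$ has mean $c/\sqrt n$ and variance tending to $\sigma^2$. Lindeberg's condition holds because the density is eventually at most $2$. So $\sqrt n\{\hat\delta-\delta(P)\}\to_dN(c,\sigma^2)$, and recentering at $\delta(P_{1/\sqrt n})$ removes $c$.

Finally, suppose $\pi_P$ is known. For a score $s$, the score
\[
s'=s-E(s\mid z,w)+E(s\mid w)
\]
leaves the propensity unchanged along its submodel. The map $s\mapsto s'$ is continuous on $L^2$. It fixes $\psi$, because $E(H_0\mid z_1,z_2,w_1,w_2)$ does not involve $z_1,z_2$. So these scores approximate $\psi$ and already give the supremum in \eqref{eq:bound}. For the average treatment effect this invariance is due to Hahn \cite{hahn1998}. \qed

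\subsection{Estimated Weights}
\label{apx:weights}

Integrating in $\alpha$ gives
\[
\bar U_n(\hat\theta,\alpha^*)=o_p(n^{-1/2})-J_n(\hat\alpha-\alpha^*),
\]
where $J_n$ is an average of $\partial_\alpha\bar U_n$ along a segment. By (U2), $J_n=O_p(1)$. The left side is thus $o_p(1)$, so $\hat\theta\to_p\theta^*$ and (b) follows. Now (U2) gives $J_n\to_pE\,\partial_\alpha U_{12}(\theta^*,\alpha^*)$. When both models are correct, this limit is zero by the conditioning that gave $A=B$. The left side is then $o_p(n^{-1/2})$, and Theorem~\ref{thm:main} applies. \qed

\subsection{The Repaired Equation}

With \eqref{eq:repair} and $g=g_P$, the third residual is centered given $(z_1,z_2,w_1,w_2)$, for every $\beta$. Conditioning on these variables for the third column of $G_{12}$ gives $A=B$ in (c). The rest of Appendix~\ref{apx:ugee} is unchanged, and proves Theorem~\ref{thm:main} for the new equation.

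Since $f_{ij3}$ is now free of $\beta$, the $\beta$-rows involve only the second residual, and the $\gamma$-rows only the third. Each subsystem has mean zero at the true value of its own parameter, if there is one. By uniqueness, a model containing the truth is correct, and (b) gives Corollary~\ref{cor:repair}. \qed

\section{Details on the Examples}
\label{apx:examples}

Here $g_P(w_i,w_j)=w_i$ and $v_{ij2}=3/8$. We sort pairs into three cells by $w_i+w_j=0,1,2$, with probabilities $1/4,1/2,1/4$.

\textbf{\textit{Case (i)}}: The nuisance equations hold at the true $(\beta,\gamma)$. There $h^{DR}_{ij}$ has conditional mean $(w_i+w_j)/2$ and conditional variance
\[
\frac14\left\{\frac{(1+w_i)^2}{\pi_i(1-\pi_j)}+\frac{(1+w_j)^2}{\pi_j(1-\pi_i)}\right\},
\]
which equals $8/3$, $52/9$ and $32/3$ in the three cells. The first equation gives
\[
\delta^*=\frac{\frac12\cdot\frac9{52}\cdot\frac12+\frac14\cdot\frac3{32}}{\frac14\cdot\frac38+\frac12\cdot\frac9{52}+\frac14\cdot\frac3{32}}=\frac{37}{113}.
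\]

\textbf{\textit{Case (ii)}}: Now
\[
f_{ij3}=\beta(1-\beta)\{2\gamma_0+\gamma_1(w_i+w_j)+2\gamma_2w_iw_j\}.
\]
Its $\gamma$-derivatives span all functions of the cell. So the $\gamma$-rows force $f_{ij3}=E(h_{ij3}\mid w_i,w_j)$, which equals $0$, $9/16$ and $3/8$ in the three cells. The $\beta$-row then reduces to $\beta=Ez=1/2$, and hence $\gamma^*=(0,9/4,-3/2)$.

The right side of \eqref{eq:cond} vanishes when $w_1=0$. It equals $-9/16$ at $(w_1,w_2)=(1,0)$ and $15/16$ at $(1,1)$. Thus $\delta^*=\frac14\cdot\frac6{16}=\frac3{32}$.

\textbf{\textit{Conditions}}: The data take finitely many values, so (C2) holds near $\theta^*$. The nuisance rows do not involve $\delta$, so $A$ is block triangular, with first diagonal entry $E(1/v_{ij1})>0$. In both cases, the second column of $G_{ij}$ is free of $\theta$ and the third residual is conditionally centered at $\theta^*$. The nuisance block of $A$ is therefore
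\[
E\sum_{l=2,3}v_{ijl}^{-1}(\partial f_{ijl})^T(\partial f_{ijl}),
\]
with derivatives taken in $(\beta,\gamma)$. A null vector $(b,a)$ has $b=0$, from $f_{ij2}$. Then $f_{ij3}$ gives $a=0$. In (ii) this follows from the spanning property, and in (i) the three cells give $a_0=0$, $a_1+a_2=0$ and $9a_1+a_2=0$. So (C3) holds, (C1) holds on a small ball, and Theorem~\ref{thm:main}(a) gives $\hat\delta\to_p\delta^*$. This proves Proposition~\ref{prop:examples}. \qed

\end{document}
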